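# SGD on Three-Layer Networks Can Learn Classifiers in Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakkiran et al. conjectured that stochastic gradient descent (SGD) learns classifiers of increasing complexity, and asked for the right measure of complexity. We show that no useful measure works for all label distributions. Our setting is plain online SGD, with one constant step size and all layers trained, on high-dimensional Gaussian inputs. The network is a leaky-ReLU network with a narrow first hidden layer, a polynomially wide second one, orthogonal first-layer initialization and a zero initial readout.

We prove that, for suitable labels, SGD passes through any prescribed finite sequence of low-dimensional classifiers, up to arbitrarily small error, and spends a polynomially long phase at each. A measure that never decreases between phases must rank the parity of three signs at least as high as every low-dimensional classifier with a null decision boundary. The relation "is learned first" is not even transitive: it realizes every tournament. These results follow from a description of the phases of SGD on smooth multi-index tasks. Finally, for noisy clipped SGD with any architecture and input distribution, we show that cycles are unavoidable unless a fixed feature map of polynomial dimension weakly predicts everything that the network learns under a fixed rate of label noise.

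## 1 Introduction

A common explanation for the success of neural networks is that training tries simple hypotheses before complicated ones. Nakkiran et al. [1] gave this idea an influential form. In their experiments, the performance of a network is explained first by a linear classifier and later by convolutional networks of growing depth. Their Conjecture 1 states that training passes through classifiers $g_1,g_2,\dots$ that grow in *some* measure of complexity. They left the identity of this measure open, allowing it to depend on the distribution, the architecture and the initialization.

Degree, frequency, norm and size are all natural candidates, and a counterexample to one leaves the others standing. We rule them out together, by showing that the order of learning can be chosen at will while the inputs, the network and the algorithm stay fixed. Our first two findings concern the three-layer network of Section 2, on Gaussian inputs whose dimension $d$ tends to infinity.

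**Claim 1 (Informal; Theorems 2 and 3).** *For every finite list of classifiers on a few coordinates, there are labels on which SGD approximately visits the list in order. It can also pass from an arbitrarily intricate classifier with 70% accuracy to the parity of three signs with 75% accuracy.*

**Claim 2 (Informal; Theorem 4).** *There are almost noiseless labeling rules $A,B,C$ with the following property. On an even mixture of $A$ and $B$, SGD learns $A$ and ignores $B$ for any prescribed polynomial time. In the same sense it prefers $B$ to $C$, and $C$ to $A$.*

The third finding concerns arbitrary architectures and inputs, and assumes clipped, noisy gradients.

**Claim 3 (Informal; Theorem 5).** *Either the learner has a cycle of preferences among noisy labeling rules, or one feature map of polynomial dimension has a constant edge on every classifier that it learns under a fixed rate of label noise.*

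Our main technical result is Theorem 1, which follows plain SGD through all its phases. The phases conjectured in [1] do occur in this model, and the real-valued predictor of a later phase retains the information in the earlier ones. However, their order is decided by low-degree terms in the labels, and those terms can be changed without changing the classifiers.

**Remark 1 (Scope).** Our label distributions are constructed. The results exclude a general law of SGD, but they do not dispute the experiments of [1] on natural data. We also make no attempt to optimize the polynomial bounds on width and step size.

**Related Work.** Early linear behavior was proved for two-layer networks by Hu et al. [2], and learning by increasing degree was proved for kernel methods by Ghosh et al. [3]. Shah et al. [4] study which of two predictive features a network chooses. Razin and Cohen [5] and Vardi and Shamir [6] show that the *final parameters* found by gradient descent need not minimize a norm or another nontrivial regularizer. Our results concern the sequence of classifiers.

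That low-degree terms speed up the learning of high-degree ones is the staircase effect of Abbe, Boix-Adserà and Misiakiewicz [7, 8], and our constructions exploit it. Their general learning guarantees train the layers separately. The closest work to Theorem 1 is that of Bietti, Bruna and Pillaud-Vivien [9]. They obtain a chain of subspaces and polynomial time scales for an idealized square-loss flow, in which the link function is optimal at every instant. The subspaces $V_k$ below are a version of the leap decompositions in [8, 9]. We show that discrete SGD with logistic loss, on a finite network with one step size, follows a flow of this kind. We analyze it as an Oja flow [10] with a moving matrix.

Claim 3 uses the comparison of training runs developed by Abbe and Sandon [11], and the $L^1$ duality used in agnostic learning by Dachman-Soled et al. [12]. Barzilai and Shamir [13] study lower bounds for SGD beyond such statistical-query arguments. To our knowledge, arbitrary orders and cyclic preferences have not been established before.

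**Paper Organization.** Section 2 defines the learner and the order of learning. Section 3 describes its phases. Section 4 proves Claims 1 and 2, and Section 5 states Claim 3 precisely. Section 6 discusses open questions. The proofs of Theorems 1 and 5 are in the appendices.

## 2 Measuring the Order of Learning

### 2.1 Notation and Preliminaries

Until Section 5, the input is $X\sim N(0,I_d)$. A *task* is a function $\eta(x)=\mathbb E[Y\mid X=x]$, where $Y\in\{\pm1\}$. We call a function *smooth* if it and each of its derivatives are bounded. A *smooth task* is a smooth function with $\sup|\eta|<1$ that depends on $r$ coordinates, which we identify with $\mathbb R^r$. The task stays fixed as $d\to\infty$.

A classifier on $\mathbb R^r$ is *regular* if it is locally constant outside a closed null set. Function norms are taken under the input distribution. For a subspace $V$ with orthogonal projection $P_V$, put
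$$\eta_V=\mathbb E[\eta(X)\mid P_VX],\qquad f_V=2\operatorname{artanh}\eta_V .$$
Thus $f_V$ minimizes the logistic loss among functions of $P_VX$. Hermite polynomials are normalized to be orthonormal.

### 2.2 The learner

Let $\sigma(z)=\max(z,\beta z)$ for a fixed $\beta\in(0,1)$, applied coordinatewise. The network is
$$f(x)=\sum_{j=1}^M a_j\,\sigma\big(u_j\cdot(\sigma(Wx),1)\big),\qquad W\in\mathbb R^{m\times d},\quad u_j\in\mathbb R^{m+1}.$$
Initially $W$ is a uniformly random matrix with orthonormal rows, the $u_j$ are independent $N(0,I/m)$ vectors, and $a=0$. Each step draws one fresh example and moves all parameters against the gradient of $\log(1+e^{-yf(x)})$, with step size $\gamma$. There is no regularization, projection or added noise. We write $f_t$ for the network after $t$ steps and $F_t=\operatorname{sign}f_t$.

Fix the width $m$ and a horizon exponent $K\ge1$. Throughout,
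$$M=\lceil d^{\,p}\rceil,\qquad\gamma=d^{-q},$$
where $p$ is any constant large enough in terms of $m,K$, and $q$ is any constant large enough in terms of $m,K,p$. These choices do not depend on the task, so all the tasks below are given to the same learner.

*At scale $\kappa\in(0,K]$* means that $t$ is uniform among the first $\lfloor d^\kappa/\gamma\rfloor$ steps. We say that SGD *outputs $g$ at scale $\kappa$ up to $\varepsilon$* if $\Pr_X[F_t\ne g]\le\varepsilon$ with probability tending to one. It *outputs $g$* if this holds for every $\varepsilon>0$.

**Definition 1.** A real-valued function $\mathcal C$ on regular classifiers is a *monotone complexity measure* if $\mathcal C(g)\le\mathcal C(h)$ whenever, on some smooth task, SGD outputs $g$ at one scale and $h$ at a larger one.

The measure may depend on the architecture, the initialization scheme and the input distribution. It need not be continuous, symmetric or computable.

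## 3 SGD Learns a Chain of Subspaces

Call a subspace $V\subseteq\mathbb R^r$ *$k$-closed* if $\eta$ has no Hermite component whose degree in the coordinates orthogonal to $V$ lies in $\{1,\dots,k\}$.

The function $\Psi_\eta(\xi)=\mathbb E\,\eta(X+\xi)$ is entire, and its Taylor coefficients are nonzero multiples of the Hermite coefficients of $\eta$. Hence $V$ is $k$-closed exactly when
$$\nabla^j\Psi_\eta(\xi)\in V^{\otimes j}\qquad\text{for all }\xi\in V,\ 1\le j\le k.\tag{1}$$
This condition is preserved by intersections. So there is a smallest $k$-closed subspace $V_k=V_k(\eta)$, and $V_1\subseteq V_2\subseteq\cdots$.

**Theorem 1.** *Let $\eta$ be a smooth task with $r\le m$. Let $R_t$ be the row space of $W_t$, and $P_t$ the projection onto it. At scale $\kappa\in(0,K]$, the following limits hold in probability.*

1. *$\|f_t-f_{R_t}\|_1\to0$.*
2. *If $\kappa>k-1$, then $|(I-P_t)v|\to0$ for every $v\in V_k$.*
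3. *If $\kappa<k-1$, then $\max_{s\le d^\kappa/\gamma}|P_sv|\to0$ for every $v\in\mathbb R^r$ orthogonal to $V_k$.*

*In particular, if $V_k=V_{k+1}$ and $k-1<\kappa<k$, then $\|f_t-f_{V_k}\|_1\to0$.*

*Proof sketch.* The wide layer makes the readout fast, so $f_t$ stays close to the best function of $W_tx$. The $r\times r$ block $Q$ of $P_t$ then follows
$$\dot Q=Q\Gamma(I-Q)+(I-Q)\Gamma Q,$$
where $\Gamma\succeq0$ depends on $Q$. Whatever this dependence is, $\log\det Q$ increases and $\operatorname{tr}Q^{-1}$ decreases. The log-determinant can gain only $O(\log d)$, which forces the row space to approach a closed subspace on the stated schedule. Appendix A contains the complete proof. ∎

If $V\subseteq V'$, then $I(f_V(X);Y\mid f_{V'}(X))=0$. The limiting real-valued predictors therefore satisfy the retention property proposed in [1]. We now show that their signs obey no useful ordering.

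## 4 SGD Can Learn Classifiers in Any Order

We repeatedly use one fact. Any finite list of Hermite coefficients can be prescribed by a smooth function supported in a given ball, with linear dependence on the list. This holds because no nonzero polynomial vanishes on a ball.

**Lemma 1.** *For every regular $g$ on $\mathbb R^r$ and every $\iota>0$, there is a smooth $\phi$ with*
$$|\phi|\le1,\qquad \operatorname{sign}\phi=g\ \text{ a.e.},\qquad \mathbb E|\phi|\ge1-\iota,\qquad V_1(\phi)=\mathbb R^r .$$

*Proof.* Let $O$ be the open set on which $g$ is locally constant. Multiply $(1-\iota/4)g$ by a smooth cutoff supported in $O$ that equals one on a compact set of measure at least $1-\iota/4$. Add a rapidly convergent sum of small bumps that have the sign of $g$ and cover $O$. This gives the first three properties with room to spare.

Let $v=\nabla\Psi_\phi(0)$. By (1), $V_1(\phi)$ contains $\nabla\Psi_\phi(sv)$ for all $s$. It therefore contains the vectors
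$$\nabla^{j+1}\Psi_\phi(0)[v^{\otimes j}],\qquad 0\le j<r.$$
Their determinant is a polynomial in the Hermite coefficients of degree at most $r$. This polynomial is nonzero, as the choice $\Psi=\xi_1+\sum_{j=2}^r\xi_1^{j-1}\xi_j$ shows. So an arbitrarily small perturbation, supported in a closed ball inside $O$, makes the determinant nonzero and preserves the sign of $\phi$. ∎

The following consequence of (1) transfers the lemma to larger tasks:
$$\text{if }E\text{ is 1-closed, }\ \eta_E=c\phi\text{ with }c\ne0,\ \text{ and }V_1(\phi)=E,\ \text{ then }V_1(\eta)=E.\tag{2}$$
Indeed, $V_1(\eta)\subseteq E$, and $\nabla\Psi_\eta=c\nabla\Psi_\phi$ on $E$.

### From any classifier to a parity

**Theorem 2.** *Let $g$ be a regular classifier on $r\le m-3$ coordinates $x$. Let $h=\operatorname{sign}(z_1z_2z_3)$ for three other coordinates $z$, and let $K\ge3$. Fix $\varepsilon>0$ and $0<\alpha<\alpha'$ with $\alpha+\alpha'<1$.*

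*There is a smooth task on which SGD outputs $g$ at every scale in $(0,1)$ and $h$ at every scale in $(2,3)$. The accuracies of $g$ and $h$ are within $\varepsilon$ of $(1+\alpha)/2$ and $(1+\alpha')/2$.*

*Proof.* Take a small $\iota>0$, and take $\phi$ from Lemma 1. Let $\chi$ be smooth and odd, with $0<\chi\le1$ on $(0,\infty)$ and $\chi=1$ on $[\iota,\infty)$.

Next take an even smooth function with values in $[0,1]$ that vanishes on $[-\iota,\iota]$ and equals one outside $[-2\iota,2\iota]$. Its second Hermite coefficient is $O(\iota)$. Cancel that coefficient with an even correction of size $O(\iota)$ supported in $2\le|z|\le3$, and call the result $w$. Set
$$\eta=\alpha\,\phi(x)\prod_{i=1}^3w(z_i)+\alpha'\prod_{i=1}^3\chi(z_i).$$
For small $\iota$ this is a smooth task. Wherever the first term is nonzero, the second has absolute value $\alpha'$ and dominates it. Hence $\operatorname{sign}\eta=h$ almost everywhere.

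Let $E$ be the span of the $x$ coordinates. The $z$-degrees in the first term are zero or at least four, and those in the second are at least three. So $E$ is 2-closed. Also $\eta_E$ is a positive multiple of $\phi$, and (2) gives $V_1=V_2=E$.

Contracting $\nabla^3\Psi_\eta(0)$ with two of the $z$ directions gives a nonzero multiple of the third. Thus $V_3=V_4=\mathbb R^{r+3}$, and Theorem 1 gives both phases. Finally, $\mathbb E[\eta g]\to\alpha$ and $\mathbb E[\eta h]\to\alpha'$ as $\iota\to0$. ∎

**Corollary 1.** *Let $m\ge6$ and $K\ge3$. Every monotone complexity measure satisfies*
$$\mathcal C(g)\le\mathcal C\big(\operatorname{sign}(x_1x_2x_3)\big)$$
*for every regular classifier $g$ on at most $m-3$ coordinates.*

*Proof.* Apply Theorem 2 from $g$ to a parity on three unused coordinates, and then from that parity to $\operatorname{sign}(x_1x_2x_3)$. ∎

This excludes network size, description length and polynomial threshold degree, all of which are unbounded already on one-dimensional classifiers. The proof uses only two runs, so allowing the measure to fall by a bounded factor in each run does not save them.

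### Arbitrary sequences

With a small error allowed, the classifiers in the sequence need satisfy no condition at all.

**Theorem 3.** *Let $g_1,\dots,g_J$ be measurable classifiers on $\mathbb R^r$, not necessarily distinct. Let $m\ge r+J$, $K\ge2J$ and $\varepsilon>0$.*

*There is a smooth task on which, for each $j$, SGD outputs $g_j$ up to $\varepsilon$ at every scale in $(2j-2,2j-1)$. The limiting accuracy of the network increases strictly from phase to phase.*

*Proof.* Replace each $g_j$ by a regular classifier that differs from it on measure at most $\varepsilon/4$, and take $\phi_j$ from Lemma 1.

For $j\ge2$, choose a smooth $\zeta_j:\mathbb R\to\mathbb R$ that equals one outside an interval of Gaussian measure $\varepsilon/4$. Prescribe its values on that interval so that its Hermite coefficients of degrees $0,\dots,2j-2$ vanish and the one of degree $2j-1$ does not. Put $\zeta_1=1$. With new coordinates $z_2,\dots,z_J$, define
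$$\eta^{(j)}=\sum_{i\le j}\alpha_i\phi_i(x)\zeta_i(z_i),\qquad\eta=\eta^{(J)} .$$
Choose the $\alpha_i>0$ to increase so quickly that $\mathbb E|\eta^{(j)}|$ increases strictly, and $g_j\eta^{(j)}>0$ outside measure $\varepsilon/2$. Then rescale them so that $\sup|\eta|<1$.

Let $E_j$ be the span of the coordinates $x,z_2,\dots,z_j$. It is $2j$-closed, and $\eta_{E_j}=\eta^{(j)}$. By (2), $V_1=V_2=E_1$.

Inductively, $E_{j-1}\subseteq V_{2j-1}\subseteq V_{2j}\subseteq E_j$. The space $E_{j-1}$ has codimension one in $E_j$, and it is not $(2j-1)$-closed, because of the term $\phi_j\zeta_j$. Therefore $V_{2j-1}=V_{2j}=E_j$. Theorem 1 applies, and the limiting accuracy in phase $j$ is $(1+\mathbb E|\eta^{(j)}|)/2$. ∎

A run can thus go from a parity to a halfspace and back. The price of this generality is a weak signal: the accuracies in Theorem 3 may be close to $1/2$. In Theorem 2 and in the next result, both classifiers can have accuracy close to 75%.

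### Preferences are not transitive

One might try to rank labeling rules, with their exact conditional probabilities, in place of classifiers. Given rules $\eta_a$ and $\eta_b$, let a fair coin decide which of them labels each example. The resulting task is $(\eta_a+\eta_b)/2$, and a bias toward simplicity should favor the simpler rule. A *tournament* specifies a winner for every pair.

**Theorem 4.** *Fix a tournament on $J\le m$ vertices and $\varepsilon>0$. Let $g_a(x)=\operatorname{sign}\cos(\lambda_ax_a)$, where $\lambda_1,\dots,\lambda_J$ are any sufficiently large constants. There are smooth tasks $\eta_a$ on which $g_a$ has accuracy at least $1-\varepsilon$, with the following property. Whenever $a$ beats $b$, SGD on $(\eta_a+\eta_b)/2$*

1. *outputs $g_a$ up to $\varepsilon$ at every scale in $(0,K]$, and*
2. *with probability tending to one, satisfies $|\mathbb E_X[F_tg_b]|\le\varepsilon$ at every step $t\le d^K/\gamma$.*

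*Proof.* Fix an integer $k>K+1$ and a small $\iota>0$. Let $S$ be a smooth, even, mean-zero, $2\pi$-periodic function with the sign of cosine. Require $|S|\le1$, with equality on a fraction $1-\iota$ of each period.

By the Riemann–Lebesgue lemma, the Hermite coefficients of $(1-3\iota)S(\lambda_az)$ of degrees $0,\dots,k$ tend to zero as $\lambda_a\to\infty$. Cancel them with an even smooth correction bounded by $\iota$, and call the result $\zeta_a$. Set
$$\eta_a(x)=\zeta_a(x_a)+\frac{\iota}{J}\sum_{c\text{ beats }a}\tanh x_c .$$
This is a smooth task, and $\mathbb E[\eta_ag_a]=1-O(\iota)$.

Suppose that $a$ beats $b$. Let $\eta=(\eta_a+\eta_b)/2$ and $v=\nabla\Psi_\eta(0)$. The task contains $\tanh x_a$ but not $\tanh x_b$, so $v_a>0$ and $v_b=0$. Since $\zeta_a$ is even and $\tanh$ is odd,
$$\nabla\Psi_\eta(sv)-\nabla\Psi_\eta(-sv)=\Psi_{\zeta_a}'(sv_a)\,e_a .$$
The right side is nonzero for some $s$, so $e_a\in V_1$. On the other hand, $x_b$ appears only in $\zeta_b(x_b)$. Hence $e_b^\perp$ is $k$-closed, and $e_b\perp V_k$.

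By Theorem 1, $|(I-P_t)e_a|\to0$ at every scale, and $|P_te_b|\to0$ uniformly up to the horizon. So $\eta_{R_t}$ equals $\zeta_a(x_a)/2$, up to a term bounded by $\iota$ and a term that vanishes in $L^2$. Together with part 1 of Theorem 1, this proves the first assertion.

For the second, $F_t$ is a function of $P_tX$. The Hermite expansion of $g_b$ then gives $|\mathbb E[F_tg_b]|\le|\mathbb Eg_b|+|P_te_b|$, and $\mathbb Eg_b\to0$ as $\lambda_b\to\infty$. ∎

In the notation of [1], the two classifiers are nearly equally informative, yet $I(G_a;Y\mid F_t)\approx0$ while $I(G_b;Y\mid F_t)\approx0.31$ bits. The winner has been learned and the loser has not. If the tournament has a cycle, no ranking of the rules makes every winner the simpler one.

## 5 Beyond One Architecture: Outperforming Fixed Features Forces Cycles

**The Model.** The input distribution, architecture, initialization and loss are now arbitrary. Each step draws $b$ fresh examples and averages their gradients, each clipped to norm $B$. It then adds Gaussian noise with standard deviation at least $B/\sqrt b$ in each coordinate. The parameters may be updated by any rule based on these noisy averages, including momentum or Adam. Let $N$ be the total number of examples.

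Fix $\varepsilon\in(0,1/3)$. The learner *learns $h$ under noise* if, on the task $h/6$, with probability at least $1-\varepsilon$ some iterate $F_t$ agrees with $h$ on a fraction $1-\varepsilon$ of inputs. This task flips each label independently with probability $5/12$.

**Theorem 5.** *Let $\mathcal H$ be the set of classifiers learned under noise. At least one of the following holds.*

*(a) There is a linear space $\mathcal W$ of functions, of dimension $O(N^2/\varepsilon^6)$, such that $\min_{v\in\mathcal W}\|h-v\|_1\le1-\varepsilon$ for every $h\in\mathcal H$.*

*(b) There are $h_j\in\mathcal H$ and tasks $\eta_j$, indexed by $j\in\mathbb Z/3$, with $\|\eta_j-h_j/3\|_1\le\varepsilon$, that form a cycle. On $(\eta_j+\eta_{j+1})/2$, with probability at least $1-3\varepsilon$, some iterate agrees with $h_j$ on a fraction $1-\varepsilon$ of inputs, while every iterate satisfies $|\mathbb E[F_th_{j+1}]|\le2\varepsilon$.*

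The proof is in Appendix B. In case (a), comparing $v$ with a uniform threshold in $[-1,1]$ predicts $h$ with accuracy at least $(1+\varepsilon)/2$. So the same fixed features give an edge on all of $\mathcal H$. Appendix B also shows that, for polynomial $N$, case (a) is impossible once $\mathcal H$ contains small perturbations of superpolynomially many orthogonal classifiers.

## 6 Discussion and Future Work

In our model the order of learning is a property of the whole task, described by the subspaces $V_k$. The index $k$ grows during training, but it cannot be read off from the current classifier. By Lemma 1, every regular classifier can already be the sign of the predictor at $k=1$. By Theorem 4, the order cannot be read off from the component labeling rules either. A theory of increasing complexity must therefore make assumptions about the labels, or measure the difficulty of a feature conditionally on the features already found.

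Two questions remain. Which property of natural labels makes a single ranking a good approximation in practice? And does Theorem 3 hold for noiseless SGD when every hidden layer is wide and features are learned?

## A Proof of Theorem 1

Constants $C$ may depend on $\eta,m,\beta,k$. Exponents of $d$ never depend on $\eta$. "With high probability" means with probability tending to one.

For $W$ of rank $m$, let $P$ be the projection onto its row space and define
$$\bar\eta=\mathbb E[\eta\mid PX],\qquad v=\mathbb E[\nabla\eta\mid PX],\qquad f^*=2\operatorname{artanh}\bar\eta,\qquad\Gamma=\mathbb E\frac{vv^\top}{1-\bar\eta^2}.$$
The matrix $\Gamma$ is bounded, positive semidefinite and supported on $\mathbb R^r$. Let $Q$ be the block of $P$ on $\mathbb R^r$, and put
$$\mathcal S=Q\Gamma(I-Q)+(I-Q)\Gamma Q .$$
A subscript $t$ means evaluation at $W_t$. We write $L$ for the population loss.

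### A.1 Random features and the first-layer gradient

The first lemma is a standard consequence of the Fourier method of Barron [14].

**Lemma 2.** *There is $c=c(m)$ with the following property. Let $\delta=d^{-B}$ for a constant $B\ge1$, and let $M\ge(d/\delta)^c$. With high probability over the initial $u_j$, every 1-Lipschitz $\phi:\mathbb R^m\to[-1,1]$ has a vector $b\in\mathbb R^M$ with*
$$|b|\le\frac{(d/\delta)^c}{\sqrt M},\qquad\sup_{|h|\le2d}\Big|\sum_jb_j\sigma(u_j\cdot(h,1))-\phi(h)\Big|\le2\delta .$$

*Proof.* Mollify $\phi$ at scale $\delta$ and apply a smooth cutoff outside the ball of radius $2d$. The result $\tilde\phi$ is within $\delta$ of $\phi$ on the ball, and
$$\int(1+|\xi|)^2\,|\widehat{\tilde\phi}(\xi)|\,d\xi\le(d/\delta)^{O_m(1)} .$$
On the ball, Taylor's formula with integral remainder writes each plane wave as an integral of ReLUs. Moreover, $z_+=(\sigma(z)+\beta\sigma(-z))/(1-\beta^2)$. Hence $\tilde\phi(h)=\int\sigma(u\cdot(h,1))\,\nu(du)$ on the ball, for a signed measure $\nu$ on the unit sphere of total mass at most $Z=(d/\delta)^{O_m(1)}$.

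Partition the sphere into cells of diameter at most $\rho=\delta/(3dZ)$ and measure $\Omega(\rho^m)$. By Chernoff's inequality, with high probability each cell contains $\Omega(\rho^mM)$ directions $u_j/|u_j|$ with $|u_j|\ge1$. This event does not depend on $\phi$.

Divide the $\nu$-mass of each cell equally among these directions, and use the homogeneity of $\sigma$ to obtain $b$. The added error is at most $3d\rho Z=\delta$, and $|b|^2=O(Z^2/(\rho^mM))$. ∎

The next lemma controls the gradient by function values alone. This matters because we have no useful bound on the derivatives of the trained network.

**Lemma 3.** *Suppose that $\|WW^\top-I\|\le1/2$ and $f(x)=F(Wx)$ with $F$ Lipschitz. Then the negative mean gradient of the loss in $W$ equals $D+e$, where*
$$D=(WW^\top)^{-1}W\Gamma(I-P),\qquad\|e\|_F\le C\,\mathbb E\big[|f-f^*|(d+|X|^2)\big].$$
*Moreover, $\mathcal E=L(f)-L(f^*)$ is nonnegative, and $\|f-f^*\|_1\le C(\sqrt{\mathcal E}+\mathcal E)$.*

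*Proof.* The loss is $\psi(f)-yf/2$, where $\psi(z)=\log(2\cosh(z/2))$. Since $\nabla F=(WW^\top)^{-1}W\nabla f$ almost everywhere, the mean gradient is $(WW^\top)^{-1}W\mathcal G(f)$, where
$$\mathcal G(f)=\mathbb E\big[(\psi'(f)-\eta/2)\,\nabla f\,X^\top\big].$$
Gaussian integration by parts gives
$$\mathcal G(f)=\mathbb E\big[(\psi(f)-\eta f/2)(XX^\top-I)+\tfrac12f\,\nabla\eta\,X^\top\big].$$
As $\psi$ is Lipschitz, $\mathcal G(f)-\mathcal G(f^*)$ obeys the bound claimed for $e$.

We have $\psi'(f^*)=\bar\eta/2$ and $\nabla f^*=2Pv/(1-\bar\eta^2)$. Integration by parts in $(I-P)X$ gives $\mathbb E[(\eta-\bar\eta)X\mid PX]=(I-P)v$. Therefore $\mathcal G(f^*)=-P\Gamma(I-P)$, which yields $D$.

Finally, $\mathcal E=\mathbb E[\psi(f)-\psi(f^*)-\psi'(f^*)(f-f^*)]$. Since $f^*$ is bounded and $\psi''>0$, the integrand is at least a constant times $\min(|f-f^*|,|f-f^*|^2)$. ∎

### A.2 SGD tracks the matrix flow

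**Lemma 4.** *Let $T=d^K$, $n=\lfloor T/\gamma\rfloor$ and $A=K+7$. For $p$ and then $q$ large enough, with high probability every $W_t$ with $t\le n$ has rank $m$, and*
$$\gamma\sum_{t<n}\|f_t-f_t^*\|_1\le d^{-A},\qquad\max_{t\le n}\Big\|Q_t-Q_0-\gamma\sum_{s<t}\mathcal S_s\Big\|\le d^{-A}.$$

*Proof.* Set $\delta=d^{-2(A+K+4)}$. Condition on the event of Lemma 2 and on $\max_j|u_j|\le d$ at initialization. Let $U$ be the matrix with rows $u_j$. Let $\tau$ be the first step at which one of
$$\|W_tW_t^\top-I\|\le\tfrac12,\qquad|a_t|^2\le2T,\qquad\|U_t-U_0\|_F\le3dT^2\tag{3}$$
fails, or $n$ if that is smaller.

*Sampling errors.* Before $\tau$, the loss and its gradient at $x$ are bounded by $d^{O(1)}(1+|x|)$, with an exponent that does not depend on $q$. Suppose that $\xi_s$ are martingale differences with such a bound on their conditional second moments. Doob's inequality gives
$$\mathbb E\max_{t\le\tau}\Big\|\gamma\sum_{s<t}\xi_s\Big\|_F^2\le\gamma T\,d^{O(1)}.$$
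We use finitely many such martingales. For $q$ large, with high probability each of them stays within $\delta$ of zero. By Markov's inequality, the squared lengths of all steps before $\tau$ sum to at most $\delta$ with high probability. We may also assume that every sampled input has norm at most $d$. In population averages, inputs of larger norm contribute at most $e^{-d}$.

*The readout.* We use the regret argument of online gradient descent [15]. Let $L_s(b)$ be the population loss with hidden layers $W_s,U_s$ and readout $b$. Let $b_s$ be determined by the first $s$ steps, with $|b_s|\le1$. The loss is convex in the readout. Expanding $|a_{s+1}|^2$, summing over $s$, and replacing sample losses by their conditional means gives, for $t\le\tau$,
$$\tfrac12|a_t|^2+\gamma\sum_{s<t}\big[L_s(a_s)-L_s(b_s)\big]\le\sum_{s<t}\langle a_{s+1}-a_s,b_s\rangle+2\delta.\tag{4}$$
Take $b_s=0$, whose loss is $\log2$. We obtain
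$$|a_t|^2\le2T,\qquad\gamma\sum_{s<\tau}L_s(a_s)\le T .$$
Each gradient in $U$ has Frobenius norm at most $2d|a_s|$. So the last two conditions of (3) hold through step $\tau$.

*The length of the path.* Write
$$W_{t+1}-W_t=\gamma(D_t+e_t+\xi_t),$$
where $\xi_t$ is a martingale difference. Lemma 3 gives
$$\|D_t\|_F\le C,\qquad\|e_t\|_F\le Cd^2(\sqrt{\mathcal E_t}+\mathcal E_t)+e^{-d}.\tag{5}$$
Since $\mathcal E_t\le L_t(a_t)$, it follows that $\gamma\sum_{t<\tau}\|D_t+e_t\|_F\le Cd^2T$.

Divide the run into blocks. Start a new block whenever $W_t$ is more than $3\delta$, in Frobenius norm, from its value at the start of the current block. The martingale accounts for at most $2\delta$ of that distance. Hence there are at most $Cd^2T/\delta$ blocks. This bound does not depend on $M$.

*A comparator for each block.* With $W^+=W^\top(WW^\top)^{-1}$, we have $f^*(x)=F_W^*(Wx)$, where
$$F^*_W(z)=2\operatorname{artanh}\mathbb E\,\eta\big(W^+z+(I-P)X\big).$$
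Under (3), this function is bounded and Lipschitz in $z$, with constants at most $C$. For $|z|\le2d$, it is $Cd$-Lipschitz in $W$.

For a block that starts at step $s$, apply Lemma 2 to a constant multiple of $F^*_{W_s}\circ\sigma^{-1}$ and rescale. Use the resulting readout $b$ throughout the block. For $t$ in the block and $|x|\le d$, the network $(W_t,U_t,b)$ differs from $f_t^*(x)$ by at most
$$2d\,|b|\,\|U_t-U_0\|_F+Cd\delta .$$
We have $|b|\le C(d/\delta)^c/\sqrt M$. So for $p$ large, $|b|\le1$ and $L_t(b)\le L(f^*_t)+Cd\delta$.

The sum on the right of (4) telescopes within each block. It is therefore at most $(Cd^2T/\delta)\sqrt T\max|b|$, which is at most $\delta$ for $p$ large. Thus $\gamma\sum_{t<\tau}\mathcal E_t\le CTd\delta$. Lemma 3, (5) and the Cauchy–Schwarz inequality now give
$$\gamma\sum_{t<\tau}\big(\|f_t-f_t^*\|_1+\|e_t\|_F\big)\le CTd^3\sqrt\delta=Cd^{-A-1}.\tag{6}$$

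*Conclusion.* The drift satisfies $DW^\top=0$ and $W^\top D=P\Gamma(I-P)$. Expand the increments of $WW^\top$ and $W^\top W$. Use (6), the martingales with differences $\xi_tW_t^\top$ and $W_t^\top\xi_t$, and the bound on squared steps. For $t\le\tau$, up to errors $O(d^{-A-1})$,
$$W_tW_t^\top=I,\qquad W_t^\top W_t=P_0+\gamma\sum_{s<t}\big[P_s\Gamma_s(I-P_s)+(I-P_s)\Gamma_sP_s\big].$$
The first identity shows that (3) holds at $\tau$, so $\tau=n$. It also gives $\|W_t^\top W_t-P_t\|=O(d^{-A-1})$. Restricting the second identity to $\mathbb R^r$ completes the proof. ∎

### A.3 Analysis of the flow

Part 1 of Theorem 1 follows from Lemma 4 and Markov's inequality.

For $0\le s\le\gamma n$, write $t=\lfloor s/\gamma\rfloor$. Define $G(s)$ by $G(0)=Q_0$ and $\dot G=\mathcal S_t$. By Lemma 4, $\|G(s)-Q_t\|\le2d^{-A}$ once $q>A$.

Since $m\ge r$, the matrix $dQ_0$ converges in law to an almost surely invertible Wishart matrix. So with high probability,
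$$\operatorname{tr}Q_0\le\frac{\log d}{d},\qquad\operatorname{tr}Q_0^{-1}\le d\log d.\tag{7}$$

*Proof of part 2.* As long as $G\succ0$ and $\operatorname{tr}G^{-1}\le d^2$,
$$\begin{aligned}
\frac{d}{ds}\operatorname{tr}G^{-1}&=-2\operatorname{tr}\big[\Gamma_t(Q_t^{-1}-I)\big]+O(d^{6-A}),\\
\frac d{ds}\log\det G&=2\operatorname{tr}\big[\Gamma_t(I-Q_t)\big]+O(d^{4-A}).
\end{aligned}$$
Both traces on the right are nonnegative, because $0\prec Q_t\preceq I$. The errors integrate to $o(1)$. So the first equation keeps $\operatorname{tr}G^{-1}\le d\log d+1$ for the whole run. The second, together with $\log\det G\le o(1)$, bounds the integral of its trace term. We obtain
$$\lambda_{\min}(Q_t)\ge\frac1{2d\log d},\qquad\gamma\sum_{t<n}\operatorname{tr}[\Gamma_t(I-Q_t)]\le C\log d.\tag{8}$$
At scale $\kappa$, Markov's inequality gives, with high probability,
$$\operatorname{tr}[\Gamma_t(I-Q_t)]\le d^{-\kappa}\log^2d.\tag{9}$$

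Use an orthonormal eigenbasis $w_1,\dots,w_r$ of $Q=Q_t$, with eigenvalues $\lambda_i$. The vectors $Pw_i$ are orthogonal, and so are the vectors $(I-P)w_i$. Conditional expectation given $PX$ therefore sends the Hermite polynomials $H_\alpha$ to orthogonal functions of squared norm $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. Hence
$$\operatorname{tr}[\Gamma(I-Q)]\ge\sum_i\sum_\alpha(1-\lambda_i)\,\lambda^\alpha\,(\alpha_i+1)\,\hat\eta(\alpha+e_i)^2.\tag{10}$$

Consider any sequence of matrices, with $d\to\infty$, that satisfies (9) and the eigenvalue bound in (8). Pass to a subsequence along which the eigenvalues and eigenvectors converge. Let $V$ be the span of the limiting eigenvectors whose eigenvalue tends to one.

Fix an index $i$ outside $V$, and a multi-index $\alpha$ of degree at most $k-1$ outside $V$. Then $(1-\lambda_i)\lambda^\alpha=\Omega((d\log d)^{-(k-1)})$. Since $\kappa>k-1$, (9) and (10) force $\hat\eta(\alpha+e_i)=0$ in the limiting basis.

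Thus $V$ is $k$-closed, and $V_k\subseteq V$. This holds for every subsequential limit. Therefore $|(I-P_t)w|^2=w^\top(I-Q_t)w\to0$ for all $w\in V_k$.

*Proof of part 3.* Let $V'$ be the orthogonal complement of $V_k$ in $\mathbb R^r$, with projection $P'$. Put $\varrho=\|P'P\|$, so that $\varrho^2\le\operatorname{tr}(P'Q)$. We first show that
$$\mathbb E|P'v|^2\le C\varrho^{2k}.\tag{11}$$

Take a unit vector $w\in V'$. Let $\phi_\ell$ be the part of $\partial_w\eta$ of total Hermite degree $\ell$, and put $u=\mathbb E[\phi_\ell\mid PX]$, which also has degree $\ell$. Let $\Pi$ project onto the Hermite components of degree at least $k$ in $V'$. Since $V_k$ is $k$-closed, $\Pi\phi_\ell=\phi_\ell$. Since $u$ depends only on $PX$,
$$\|\Pi u\|_2\le\|(P')^{\otimes k}\nabla^ku\|_2\le\varrho^k\|\nabla^ku\|_2\le\varrho^k\ell^{k/2}\|u\|_2 .$$
Combining this with $\|u\|_2^2=\langle\Pi u,\phi_\ell\rangle$ gives $\|u\|_2\le\varrho^k\ell^{k/2}\|\phi_\ell\|_2$. The sum $\sum_\ell\ell^k\|\phi_\ell\|_2^2$ is finite because $\eta$ is smooth. This proves (11).

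Now use $4\langle y,y'\rangle\le|y+y'|^2$ to get
$$\frac d{ds}\operatorname{tr}(P'G)=2\,\mathbb E\frac{\langle P'Qv,\;P'(I-Q)v\rangle}{1-\bar\eta^2}\le C\,\mathbb E|P'v|^2\le C\big(\operatorname{tr}P'Q\big)^k .$$
By (7), $\operatorname{tr}(P'G)$ starts below $(\log d)/d$. While it remains below twice this value, its total increase by time $d^\kappa$ is at most $Cd^\kappa((\log d)/d)^k$. For $\kappa<k-1$ this is $o(1/d)$. So $\operatorname{tr}(P'G)\le2(\log d)/d$ up to time $d^\kappa$, which proves part 3.

*The plateau.* Suppose that $V_k=V_{k+1}$ and $k-1<\kappa<k$. Part 2 for $k$ and part 3 for $k+1$ give $P_{\mathbb R^r}P_t-P_{V_k}\to0$. These matrices have rank at most $r$, so the convergence also holds in Frobenius norm. We have $\bar\eta_t(x)=\mathbb E\,\eta(P_tx+(I-P_t)X)$, and $\eta$ is Lipschitz. Hence $\|f^*_t-f_{V_k}\|_1\to0$, and part 1 finishes the proof. ∎

## B Proof of Theorem 5

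Inner products are taken in $L^2$ of the input distribution.

**Lemma 5.** *For each $h\in\mathcal H$ there is a positive semidefinite quadratic form $\mathcal K_h$, of trace at most $60N$, with the following property. Suppose that $|e|\le1$ and $\mathcal K_h(e)\le\varepsilon^3$. Then on the task $(h+e)/6$, with probability at least $1-3\varepsilon$, some iterate agrees with $h$ on a fraction $1-\varepsilon$ of inputs, and every iterate satisfies $|\langle F_t,e\rangle|\le\varepsilon$.*

*Proof.* Split the noise in each batch among its examples and rescale. The run is then a function of its internal randomness and of $N$ messages. Message $s$ has the form $g_s(X,Y)+N(0,I)$, where $|g_s|\le1$ and the map $g_s$ is determined by the past.

Let $\varphi$ be the standard Gaussian density, and let $p_s$ be the conditional density of message $s$ under uniformly random labels. Under a task $\eta$, this density is $p_s(z)+\langle\eta,\Delta_{s,z}\rangle$, where
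$$\Delta_{s,z}(x)=\tfrac12\big[\varphi(z-g_s(x,1))-\varphi(z-g_s(x,-1))\big].$$
It is at least $\frac23p_s(z)$ when $|\eta|\le1/3$. With expectation over the run on $h/6$, define
$$\mathcal K_h(e)=\mathbb E\Big[\sum_s\int\frac{\langle e,\Delta_{s,z}\rangle^2}{p_s(z)}\,dz+\sum_t\langle e,F_t\rangle^2\Big].$$

Jensen's inequality gives $p_s(z)\ge\varphi(z)\exp(z\cdot\bar g-1/2)$ for some $|\bar g|\le1$. It follows that $\int\varphi(z-g)^2/p_s(z)\,dz\le\exp(4)$ whenever $|g|\le1$. There are at most $N+1$ iterates, so the trace of $\mathcal K_h$ is at most $60N$.

Apply the chain rule for relative entropy, and bound each term by the $\chi^2$ divergence. The relative entropy of the run on $h/6$ with respect to the run on $(h+e)/6$ is at most $\mathcal K_h(e)/24$. By Pinsker's inequality, their total variation distance is at most $\varepsilon$.

In the run on $h/6$, learning fails with probability at most $\varepsilon$. By Markov's inequality, $\max_t|\langle e,F_t\rangle|>\varepsilon$ also has probability at most $\varepsilon$. Adding the three errors proves the lemma. ∎

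*Proof of Theorem 5.* Let $J=\lceil60N/\varepsilon^3\rceil+2$. Suppose that (a) fails for every space of dimension at most $J^2$. We construct spaces $\mathcal W_j$, starting from $\mathcal W_0=\{0\}$.

Given $\mathcal W_{j-1}$, choose $h_j\in\mathcal H$ at $L^1$ distance more than $1-\varepsilon$ from it. The Hahn–Banach theorem gives $e_j\perp\mathcal W_{j-1}$ with $|e_j|\le1$ and $\langle e_j,h_j\rangle>1-\varepsilon$. Equivalently, $\|e_j-h_j\|_1<\varepsilon$. Form $\mathcal W_j$ by adjoining $e_j$ and all eigenvectors of $\mathcal K_{h_j}$ with eigenvalue above $\varepsilon^3$. Each stage adds at most $J$ dimensions, so we can complete $J$ stages.

By construction, $\mathcal K_{h_i}(e_j)\le\varepsilon^3$ for $i<j$. The $e_i$ are orthogonal and have norm at most one, so
$$\sum_{i\le J-2}\mathcal K_{h_J}(e_i)\le60N .$$
Hence $\mathcal K_{h_J}(e_i)\le\varepsilon^3$ for some $i\le J-2$. Relabel the indices $i,J-1,J$ by $\mathbb Z/3$. Then $\mathcal K_{h_j}(e_{j+1})\le\varepsilon^3$ for all three $j$.

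Set
$$\eta_j=\tfrac16\big[(h_j+e_j)+(e_{j+1}-h_{j+1})+(h_{j-1}-e_{j-1})\big].$$
Then $|\eta_j|\le1$ and $\|\eta_j-h_j/3\|_1\le\varepsilon/2$. Direct cancellation gives
$$\frac{\eta_j+\eta_{j+1}}2=\frac{h_j+e_{j+1}}6 .$$
Lemma 5 and $\|e_{j+1}-h_{j+1}\|_1<\varepsilon$ now give (b). ∎

**When (a) is impossible.** Let $\dim\mathcal W=s$. Take an Auerbach basis $v_1,\dots,v_s$ of $\mathcal W$ in $L^1$, so that $\|v_i\|_1=1$ and each coefficient of $v\in\mathcal W$ is at most $\|v\|_1$ in absolute value. Let $E=\{\sum_i|v_i|\le4s/\varepsilon\}$. For a classifier $\chi$ and $v\in\mathcal W$ with $\|v\|_1\le2$,
$$\|\chi-v\|_1\ge1-\frac\varepsilon4-2\sum_i|\langle\chi,v_i\mathbf 1_E\rangle|.$$
If $\|v\|_1>2$, the distance exceeds one. Since $\|v_i\mathbf 1_E\|_2^2\le4s/\varepsilon$, Bessel's inequality shows that only $O(s^3/\varepsilon^3)$ pairwise orthogonal classifiers can lie within $1-\varepsilon/2$ of $\mathcal W$. So for polynomial $N$, case (b) holds whenever $\mathcal H$ comes within $\varepsilon/2$ in $L^1$ of superpolynomially many pairwise orthogonal classifiers.
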